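# Optimal Set-Preserving Calibration from Conformal P-Values to E-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-preserving calibrator turns a conformal p-value into an e-value that defines the same prediction set. Alami, Zakharia and Ben Taieb (2026) proved that a sigmoid can do this while being exact, smooth, positive, and at least as large as the all-or-nothing (AoN) calibrator. We strengthen their theorem with a closed-form *harmonic calibrator*. It has all these properties, and at every attainable p-value it achieves at least a fraction $1/\rho$ of the improvement over AoN achieved by any other set-preserving calibrator. With $n$ calibration points, $\rho\sim2\log n$. This constant is optimal for every $n$, and only the harmonic calibrator attains it. For the sigmoid, the corresponding constant is $\exp(\Omega(n\log n))$. The construction allows ties and weights, and its one hypothesis is necessary. For cross-conformal prediction (CCP) with a convergent learner, under regularity conditions, we then find the exact minimum of the expected length over all monotone rules for merging exchangeable p-values. A variant of our calibrator asymptotically obtains the whole available gain over AoN.

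---

Conformal prediction (CP) builds prediction sets with finite-sample coverage from rank-based p-values (Vovk et al., 2005). When several models or data splits are available, it helps to convert these p-values into e-values, which can be averaged under any dependence. Classical p-to-e calibrators, however, enlarge the prediction sets.

Alami et al. (2026) introduced *set-preservation* to avoid this loss. Their main theorem provides a positive set-preserving calibrator that dominates AoN. Positivity is meant to keep products of e-values from collapsing, and domination is meant to shorten aggregated sets. Both guarantees are qualitative. They leave open how much can be gained over AoN, which calibrator gains it, and whether some rule outside the set-preserving class would do better.

We make the following contributions.

1. We show that the sigmoid takes values as small as $\exp(-\Omega(n\log n))$. Its deterministic aggregated set equals that of AoN unless about $\alpha n$ or more predictors are combined.
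2. We construct a calibrator with an optimal form of domination, under a necessary and sufficient condition (Theorem 2.3).
3. We determine the optimal monotone merging rule for CCP with a convergent learner. It averages a set-preserving calibrator (Theorem 4.2).
4. For a number of predictors between order $\log n$ and about $\alpha n$, our deterministic aggregated set is always contained in that of the sigmoid, and it can be smaller by an arbitrarily large factor (Proposition 4.3).

## 1. Background and notations

Fix $\alpha\in(0,1)$. We write $N=n+1$ and $H_k=\sum_{i=1}^k1/i$, with $H_0=0$. Lebesgue measure is denoted by $|\cdot|$. "Decreasing" is meant in the weak sense.

### 1.1 Conformal Prediction with p-values

Given calibration scores $s_1,\dots,s_n$, the conformal p-value and prediction set are

$$P(y)=\frac{1+\#\{i\le n:s_i\ge s(X_{n+1},y)\}}{N},\qquad \mathcal C=\{y:P(y)>\alpha\}.$$

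**Definition 1.1.** A *grid* is a set $A=\{a_1<\dots<a_d=1\}\subset(0,1]$. Put $a_0=0$ and $\pi_i=a_i-a_{i-1}$. A p-variable $P$ *has grid $A$* if $\mathbb P(P=a_i)=\pi_i$ for all $i$. We write

$$a_-=\max\{a\in A\cup\{0\}:a\le\alpha\},\qquad \delta=\alpha-a_-.$$

For exchangeable scores without ties, $P=P(Y_{n+1})$ has the *regular grid* $\{1/N,\dots,1\}$. On this grid we use

$$j=\lfloor\alpha N\rfloor,\qquad\theta=\alpha N-j=N\delta,\qquad M=N-j.$$

Other grids arise from ties and weights. Suppose that, given the unordered sample of $N$ points, the test point is the $l$-th one with probability $v_l>0$. Under exchangeability $v_l=1/N$, and under covariate shift the $v_l$ are normalized likelihood ratios (Tibshirani et al., 2019). Conditionally on the unordered sample, the p-variable $\sum_iv_i\mathbf 1\{s_i\ge s_{\rm test}\}$ then has grid

$$A=\Big\{\sum_iv_i\mathbf 1\{s_i\ge s_l\}:l\le N\Big\}.$$

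Results for a fixed grid apply conditionally. For a candidate $y$, the grid is computed with $y$ in place of $Y_{n+1}$.

### 1.2 Conformal Prediction with e-values

An e-variable is a nonnegative random variable whose null expectation is at most one. It is *exact* if that expectation equals one.

A *calibrator on $A$* is a decreasing function $G:A\to[0,\infty)$ with $\sum_i\pi_iG(a_i)\le1$. It is *set-preserving* if, for $a\in A$,

$$G(a)<1/\alpha\iff a>\alpha .$$

Let $\mathcal S$ be the class of set-preserving calibrators on $A$. It contains $F_{\rm AoN}(p)=\alpha^{-1}\mathbf 1\{p\le\alpha\}$. On the regular grid it also contains every P2E calibrator of Alami et al. (2026). Those authors ask for a function $F$ on $[0,1]$ with three properties:

- **A.** set-preservation;
- **B.** exactness of $F(P)$;
- **C.** smoothness, invertibility and strict positivity.

**Theorem 1.2** (Alami et al., 2026, Theorem 2.6). *On the regular grid, let $j\ge1$ and $\theta>0$. For each $s\in(\alpha,(j+1)/N)$, some $C>0$ makes*

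$$F_{\rm sig}(p)=\frac1\alpha\,\frac{1+\exp(C(\alpha-s))}{1+\exp(C(p-s))}$$

*satisfy A–C and $F_{\rm sig}\ge F_{\rm AoN}$.*

Now take $K$ conformal p-values $P_k$ with prediction sets $\mathcal C_k$, and an independent $U\sim{\rm Unif}(0,1)$. A calibrator $F$ gives the aggregated sets

$$\mathcal C^F=\Big\{\frac1K\sum_kF(P_k)<\frac1\alpha\Big\},\qquad \mathcal C^F_U=\Big\{\frac1K\sum_kF(P_k)<\frac U\alpha\Big\}.$$

Both have coverage at least $1-\alpha$, because $\mathbb P(E\ge U/\alpha)=\mathbb E\min(1,\alpha E)\le\alpha$ for an e-variable $E$ (Ramdas and Manole, 2023). The length of the second set, averaged over $U$ only, is

$$\Lambda(F)=\int\Big(1-\frac\alpha K\sum_kF(P_k(y))\Big)_+dy. \tag{1}$$

## 2. An optimal set-preserving calibrator

We first make domination of AoN quantitative, and then find the calibrator that is best in this sense. All proofs are in Appendix A.

### 2.1 Limitations of the sigmoid calibrator

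An exact calibrator cannot be increased at one grid point without being decreased at another. We therefore ask what share of every competitor's improvement a calibrator can guarantee.

**Definition 2.1.** For $\kappa\ge1$, a calibrator $F$ is *$\kappa$-dominant* if

$$F-F_{\rm AoN}\ \ge\ \frac1\kappa\,(G-F_{\rm AoN})\quad\text{on }A,\text{ for every }G\in\mathcal S.$$

The single choice $G=F_{\rm AoN}$ gives the domination in Theorem 1.2.

**Proposition 2.2.** *On the regular grid, let $\theta>0$, $j\ge6$ and $M\ge2$. Every sigmoid in Theorem 1.2 has the following properties.*

*(a) For $1\le i\le M$, we have $\alpha F_{\rm sig}\big(\frac{j+i}N\big)\le2\big(\frac{\theta}{j-5}\big)^{i-1}$.*

*(b) If $F_{\rm sig}$ is $\kappa$-dominant, then*

$$\kappa\ge\frac{(j-5)^{M-1}}{2M}=\exp\big((1-\alpha+o(1))\,n\log n\big).$$

*(c) If $K\le j-4$, then $\mathcal C^{F_{\rm sig}}=\mathcal C^{F_{\rm AoN}}=\bigcup_k\mathcal C_k$ for all data.*

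### 2.2 The Harmonic Calibrator

Set-preservation uses $a_-/\alpha$ of the unit expectation and leaves $\delta/\alpha$ to distribute. We distribute it in proportion to the largest improvement possible at each grid point. Define

$$\psi(p)=\begin{cases}1/p,&p\le\alpha,\\ 1/(p-a_-),&p>\alpha,\end{cases}\qquad\rho=\sum_{i=1}^d\pi_i\psi(a_i).$$

Our main theorem is as follows.

**Theorem 2.3.** *Let $P$ have any grid $A$, and suppose $\alpha\notin A$. Define*

$$F_{\rm H}(p)=F_{\rm AoN}(p)+\frac{\delta}{\alpha\rho}\,\psi(p),\qquad p\in A. \tag{2}$$

*(i) $F_{\rm H}$ extends to a function on $[0,1]$ that satisfies A–C, with $F_{\rm H}'<0$, $F_{\rm H}(\alpha)=1/\alpha$ and $F_{\rm H}\ge F_{\rm AoN}$.*

*(ii) $F_{\rm H}$ is $\rho$-dominant.*

*(iii) No calibrator is $\kappa$-dominant with $\kappa<\rho$, and $F_{\rm H}$ is the only $\rho$-dominant calibrator on $A$.*

*(iv) On the regular grid, $\rho=H_j+H_M$. On any of its subgrids, and hence under any pattern of ties, $\rho\le2H_N$.*

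*Conversely, suppose $\alpha\in A$. Then every e-variable that is at least $1/\alpha$ on $\{P\le\alpha\}$ equals $F_{\rm AoN}(P)$ almost surely, even if it may depend on all the data. In particular, A–C cannot hold.*

On the regular grid, (2) reads

$$\alpha F_{\rm H}\Big(\frac rN\Big)=\begin{cases}1+\dfrac{\theta}{(H_j+H_M)\,r},&r\le j,\\[3mm] \dfrac{\theta}{(H_j+H_M)(r-j)},&r>j.\end{cases}$$

There is no parameter to tune and no equation to solve.

Positivity was originally motivated by products of e-values. The next result bounds the evidence lost in each factor of such a product.

**Corollary 2.4.** *Suppose $\alpha\notin A$.*

*(a) For every $G\in\mathcal S$, we have $F_{\rm H}\ge G/\rho$ on $A$. Under any alternative, the e-power $\mathbb E\log F_{\rm H}(P)$ is therefore within $\log\rho$ of the best in $\mathcal S$. On the regular grid, no member of $\mathcal S$ satisfies the pointwise bound with a constant smaller than $H_M$.*

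*(b) Let $P$ have grid $A$ under $\mathbb P$. Let $E$ be any e-variable for $\mathbb P$, possibly depending on all the data, with $E\ge1/\alpha$ on $\{P\le\alpha\}$. For every alternative $\mathbb Q$ with finite Kullback–Leibler divergence from $\mathbb P$,*

$$\mathbb E_{\mathbb Q}\log E\le\mathbb E_{\mathbb Q}\log F_{\rm H}(P)+\log(\rho+\alpha)+{\rm KL}(\mathbb Q\|\mathbb P).$$

Thus $F_{\rm H}$ loses at most $\log\log n+O(1)$ in e-power within $\mathcal S$. By Proposition 2.2(a), a single p-value exceeding $\alpha$ by a fixed amount gives the sigmoid a log e-value of $-\Omega(n\log n)$.

## 3. Related Work

The closest work is Alami et al. (2026). Set-preservation, conditions A–C and the applications studied here are theirs. On the regular grid, the upper bound in our Lemma A.1 appears inside their proof that P2E calibrators converge to AoN. They also note that no P2E calibrator exists when $\alpha N$ is an integer.

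General calibrators were characterized by Vovk and Wang (2021). Fischer and Ramdas (2024) treat calibrators for discrete permutation p-values, including a harmonic one related to the Benjamini–Yekutieli correction. Formula (2) reduces to the harmonic form $1/(pH_N)$ in the degenerate case $\alpha N<1$. Normalizing a pointwise envelope is Shtarkov's (1987) method from universal coding, which we apply to the excess over AoN. Hore et al. (2026) learn log-optimal calibrators online, and Koning and van Meer (2025) derive utility-optimal conformal e-values. Neither imposes set-preservation.

For CCP (Vovk, 2015), Gasparin and Ramdas (2025) use the rules of Gasparin et al. (2025) for exchangeable p-values, and Vovk (2026) studies e-value aggregation experimentally. Vovk et al. (2022) showed by duality that p-merging reduces to averaging calibrators. Our Lemma A.3 is a finite, randomized version of that principle. Lei et al. (2018) proved that Bonferroni aggregation is asymptotically wider than a single split, and Solari and Djordjilović (2022) observed similar conservativeness for voting. Theorem 4.2 gives an exact comparison with all monotone merging rules at once. It does not cover procedures whose validity needs further structure of the leave-out scores, such as the jackknife+ constructions of Gasparin (2026).

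## 4. The Harmonic Calibrator for Cross-Conformal Prediction and Aggregation

Throughout this section the grid is regular, $j\ge1$ and $\theta>0$.

**E-Cross-Conformal Prediction.** Split an i.i.d. sample into $K$ folds of $n$ points each, and let $(X,Y)$ be an independent test point from the same law. A learner that is symmetric in its training data produces $\hat\mu_k$ from all folds except the $k$-th. Let $P_k(y)$ be the p-value computed on fold $k$ with the score $|y-\hat\mu_k(x)|$, and let $R_k(y)=NP_k(y)$.

**Definition 4.1.** A *monotone merging rule* is a function $\varphi:\{1,\dots,N\}^K\to[0,1]$, decreasing in each coordinate, such that $\mathbb E\varphi(R)\le\alpha$ for every exchangeable $R$ with uniform marginals. The rule excludes $y$ with probability $\varphi(R(y))$, so its expected length is

$$L(\varphi)=\mathbb E\int\big(1-\varphi(R(y))\big)\,dy.$$

This class contains the ECCP set $\mathcal C_U^F$ for every calibrator $F$, set-preserving or not. In that case we write $L(F)=\mathbb E\Lambda(F)$. The class also contains ECCP-Exch and UR-ECCP-Exch of Alami et al. (2026) and Bonferroni aggregation. When run at level $\alpha/2$, majority vote and the exchangeable and randomized averages of Gasparin and Ramdas (2025) belong to it too.

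Consider the calibrators

$$F^0\Big(\frac rN\Big)=\frac{\mathbf 1\{r\le j\}+\theta\,\mathbf 1\{r=j+1\}}\alpha,\qquad F^\varepsilon=(1-\varepsilon)F^0+\varepsilon F_{\rm H}.$$

The function $\alpha F^0$ is classical: it is the exclusion probability of smoothed split CP (Vovk et al., 2005). It fails condition C. For $0<\varepsilon\le1$, the calibrator $F^\varepsilon$ is $(\rho/\varepsilon)$-dominant, and Lemma A.2 extends it to a function satisfying A–C.

Let $n\to\infty$, with $2\le K\le n$ allowed to depend on $n$. We assume the following for some fixed function $\mu$, which need not be the regression function.

- **(H1)** $Y$ has a conditional density $f(y\mid x)$, and $f$, $\partial_yf$ and $\partial_y^2f$ are bounded in absolute value by a constant $B$.
- **(H2)** $S=|Y-\mu(X)|$ has finite mean, and its density $h$ satisfies $h'(z)<0$ for $z>0$.
- **(H3)** $\mathbb E|\hat\mu_1(X)-\mu(X)|^m=o(n^{-2})$ for some $m\ge1$.

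For example, (H1) and (H2) hold for Gaussian noise around $\mu$ with conditional variance bounded away from $0$ and $\infty$. Condition (H3) allows any polynomial rate of convergence that holds in a high enough moment. Coverage needs none of these assumptions.

**Theorem 4.2.** *Under (H1)–(H3), the following hold for all sufficiently large $n$.*

*(i) Every monotone merging rule satisfies $L(\varphi)\ge L(F^0)$. Among all calibrators on the grid, only $F^0$ attains this value.*

*(ii) If $z_\alpha$ is the $(1-\alpha)$-quantile of $S$, then*

$$L(F_{\rm AoN})-L(F^0)=(2+o(1))\,\frac{\theta}{n\,h(z_\alpha)}.$$

*(iii) Let*

$$\Gamma(F)=\frac{L(F_{\rm AoN})-L(F)}{L(F_{\rm AoN})-L(F^0)}$$

*be the share of this gain obtained by $F$. Then $\Gamma(F^\varepsilon)=1-\varepsilon/2+o(1)$, uniformly in $\varepsilon\in[0,1]$. In contrast, $\Gamma(F_{\rm sig})\to0$ if $\alpha$ is rational and $s=w\alpha+(1-w)(j+1)/N$ for a fixed $w\in(0,1)$.*

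The parametrization by $w$ is the one in the sensitivity study of Alami et al. (2026).

With $\varepsilon=1/\log n$, one explicit calibrator satisfies A–C, is $O(\log^2n)$-dominant, and obtains a share $1-o(1)$ of the largest possible gain. That gain is $O(1/n)$, and part (i) shows that no monotone merging rule can gain more.

Note also that $L(F^0)$ is the expected length of smoothed split CP on one fold. In this regime, merging can reduce the dependence on the split, but it cannot improve on that expected length.

**E-Conformal Aggregation.** Larger gains are possible when the predictors differ. The next result holds for every realization of the data.

**Proposition 4.3.** *Consider any $K$ conformal p-values on the regular grid.*

*(a) For every $G\in\mathcal S$, even one chosen after seeing the data,*

$$\Lambda(F_{\rm H})\le\Big(1-\frac1\rho\Big)\Lambda(F_{\rm AoN})+\frac1\rho\,\Lambda(G).$$

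*No member of $\mathcal S$ has this guarantee with a constant smaller than $H_M$ in place of $\rho$.*

*(b) If $2\le K\le j-4$ and $M\ge2$, then $\mathcal C^{F_{\rm H}}\subseteq\mathcal C^{F_{\rm sig}}$.*

*(c) If in addition $K\ge1+\rho/\theta$, then*

$$\mathcal C_U^{F_{\rm H}}\subseteq\mathcal C^{F_{\rm H}}\subseteq\bigcup_{k<K}\{P_k>1/N\},$$

*whereas $|\mathcal C^{F_{\rm sig}}|\ge|\mathcal C_K|$ and $\Lambda(F_{\rm sig})\ge(1-\theta)|\mathcal C_K|/K$.*

For absolute residuals, the union in (c) is bounded and does not involve the last predictor. Adding a large constant to that predictor sends $|\mathcal C_K|$ to infinity. One poor model can therefore make both sigmoid lengths arbitrarily large while both harmonic lengths stay bounded. For rational $\alpha$, the threshold $1+\rho/\theta$ is $O(\log n)$.

## 5. Numerical Illustration

Take $\alpha=0.1$ and $n=998$, so that $j=99$, $\theta=0.9$ and $M=900$. The table evaluates (2) and the bounds proved in Section A.2. It involves no simulation, and the sigmoid column holds for every allowed $s$.

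| | AoN | Sigmoid | Harmonic |
|---|---|---|---|
| $F(1/999)$ | $10$ | $<10.1$ | $10.72$ |
| $F(200/999)$ | $0$ | $<10^{-200}$ | $7.1\times10^{-3}$ |
| $F(1)$ | $0$ | $<10^{-1813}$ | $8.0\times10^{-4}$ |
| Smallest $\kappa$ | $\infty$ | $>10^{1770}$ | $12.56$ |

Here Proposition 4.3(c) applies for $15\le K\le95$.

## 6. Conclusion

A positive set-preserving calibrator exists exactly when $\alpha$ is not an attainable p-value. In that case, the harmonic calibrator is the unique one that guarantees the largest share of every competitor's improvement over AoN. For CCP with a convergent learner, imposing set-preservation costs nothing in expected length among monotone merging rules. Finding the best rule for learners that do not converge remains open.

## References

- Alami, N., Zakharia, J. and Ben Taieb, S. (2026). Set-preserving calibration from conformal p-values to e-values. *ICML*; arXiv:2606.03600.
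- Fischer, L. and Ramdas, A. (2024). Sequential Monte-Carlo testing by betting. arXiv:2401.07365.
- Gasparin, M. (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
- Gasparin, M. and Ramdas, A. (2025). Improving the statistical efficiency of cross-conformal prediction. *ICML*.
- Gasparin, M., Wang, R. and Ramdas, A. (2025). Combining exchangeable p-values. *PNAS* 122(11).
- Hore, R., Wang, R. and Ramdas, A. (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.
- Koning, N. W. and van Meer, S. (2025). Fuzzy prediction sets: conformal prediction with e-values. arXiv:2509.13130.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
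- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Solari, A. and Djordjilović, V. (2022). Multi split conformal prediction. *Statist. Probab. Lett.* 184.
- Tibshirani, R. J., Barber, R. F., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, V. (2015). Cross-conformal predictors. *Ann. Math. Artif. Intell.* 74.
- Vovk, V. (2026). Aggregation in conformal e-classification. arXiv:2605.07963.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Ann. Statist.* 50.
- Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

## A. Proofs of results

### A.1 Proof of Theorem 2.3

Call $A\cap(0,\alpha]$ the left block and $A\cap(\alpha,1]$ the right block.

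**Lemma A.1.** *For each $a\in A$,*

$$\max_{G\in\mathcal S}\ \alpha\,(G-F_{\rm AoN})(a)=\delta\psi(a).$$

*Proof.* Let $G\in\mathcal S$ and $e=\alpha(G-F_{\rm AoN})$. Then $e$ is nonnegative, decreases on each block, and satisfies $\sum_i\pi_ie(a_i)\le\alpha-a_-=\delta$.

Let $I_a$ consist of the points in the block of $a$ that are at most $a$. Its $\pi$-mass is $1/\psi(a)$, and $e\ge e(a)$ on it. Hence $e(a)\le\delta\psi(a)$.

Equality holds for $G_a=F_{\rm AoN}+\alpha^{-1}\delta\psi(a)\mathbf 1_{I_a}$, which has expectation one. For $a$ in the right block, $a-a_->\delta$, so $\delta\psi(a)<1$. Thus $G_a$ is decreasing and set-preserving for $a$ in either block. ∎

**Lemma A.2.** *Let $\alpha\notin A$. Let $F\in\mathcal S$ be positive, strictly decreasing, and greater than $1/\alpha$ on the left block. Then $F$ has a positive $C^\infty$ extension to $[0,1]$ with $F'<0$, $F(\alpha)=1/\alpha$ and $F\ge F_{\rm AoN}$.*

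*Proof.* Set $F(\alpha)=1/\alpha$, and choose $F(0)$ larger than all the other values. The values on the knots $A\cup\{0,\alpha\}$ strictly decrease. For small $\gamma>0$, so do the values $F(p)+\gamma p$.

Join the latter by decreasing $C^\infty$ pieces that are constant near each knot, and subtract $\gamma p$. The result interpolates $F$ and has derivative at most $-\gamma$. It is at least $F(1)>0$ everywhere, and at least $1/\alpha$ on $[0,\alpha]$. ∎

*Proof of (i).* The first point of the right block contributes exactly $1$ to $\rho$, so $\rho\ge1$. Hence $0<F_{\rm H}<1/\alpha$ on the right block, while $F_{\rm H}>1/\alpha$ on the left block. The function strictly decreases on each block, and

$$\sum_i\pi_iF_{\rm H}(a_i)=\frac{a_-}\alpha+\frac\delta\alpha=1.$$

Lemma A.2 now applies.

*Proof of (ii) and (iii).* By Lemma A.1, a calibrator $F$ is $\kappa$-dominant if and only if

$$F\ge F_{\rm AoN}+\frac{\delta\psi}{\alpha\kappa}\quad\text{on }A. \tag{3}$$

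This proves (ii). Taking expectations in (3) gives $1\ge a_-/\alpha+\delta\rho/(\alpha\kappa)$. Since $\delta>0$, this means $\kappa\ge\rho$. If $\kappa=\rho$, the right side of (3) is $F_{\rm H}$ and already has expectation one. All $\pi_i$ are positive, so $F=F_{\rm H}$ on $A$.

*Proof of (iv).* The formula on the regular grid follows by substitution. On a subgrid, a point $a_i$ of the left block contributes

$$\frac{\pi_i}{a_i}\le\sum_{Na_{i-1}<r\le Na_i}\frac1r.$$

The left block therefore contributes at most $H_N$. After a shift by $a_-$, the same argument applies to the right block.

*Proof of the converse.* If $\alpha\in A$, then $\mathbb EF_{\rm AoN}(P)=1$. Since $E\ge F_{\rm AoN}(P)$ and $\mathbb EE\le1$, the two are equal almost surely. So $E=0$ with probability $1-\alpha$. ∎

### A.2 Proof of Proposition 2.2

Put $c=C/N$ and $x=\exp(C(\alpha-s))$. Since $0<s-\alpha<1/N$, we have $\exp(-c)<x<1$. Write

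$$g(r)=\alpha F_{\rm sig}(r/N)=\frac{1+x}{1+xt_r},\qquad t_r=\exp(c(r-\alpha N)).$$

The numbers $e_r=g(r)-\mathbf 1\{r\le j\}$ are nonnegative, and by exactness they sum to $\theta$.

For $i\ge1$, we have $g(j+i)\ge1/t_{j+i}\ge\exp(-ci)$. Therefore $\exp(-c)+\exp(-2c)\le\theta<1$, which gives $\exp(-c)<2/3$.

For $r\le j$, we have $t_r\le\exp(-c(j-r))\le1$ and

$$e_r=\frac{x(1-t_r)}{1+xt_r}\ge x(1-2t_r).$$

Since $\sum_{r<j}t_r\le\sum_{i\ge1}(2/3)^i=2$, we obtain $\sum_{r<j}e_r\ge(j-5)x$. Consequently,

$$(j-5)x+g(j+1)\le\theta,\qquad \exp(-c)\le x\le\frac\theta{j-5}. \tag{4}$$

(a) We have

$$g(j+i)\le2\exp\big(-c(j+i-sN)\big)\le2\exp(-c(i-1)). \tag{5}$$

Now apply (4).

(b) At $p=1$, inequality (3) requires $g(N)\ge\theta/(\kappa M)$. Combine this with (a) and $\theta^{M-2}\le1$.

(c) If all ranks $R_k=NP_k(y)$ are at most $j$, both calibrators exclude $y$. Suppose instead that some rank exceeds $j$. Then AoN includes $y$. Using $g\le1+x$, $K-1\le j-5$ and (4),

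$$\sum_kg(R_k)\le(K-1)(1+x)+g(j+1)\le K-1+\theta<K. \tag{6}$$

So the sigmoid includes $y$ as well. ∎

### A.3 Proof of Corollary 2.4

(a) Dominance gives $F_{\rm H}\ge(1-1/\rho)F_{\rm AoN}+G/\rho\ge G/\rho$.

Suppose $F\in\mathcal S$ satisfies $F\ge G/\kappa$ for all $G\in\mathcal S$. Lemma A.1 gives

$$\alpha F\Big(\frac{j+i}N\Big)\ge\frac\theta{\kappa i},\qquad1\le i\le M. \tag{7}$$

The left sides sum to at most $\theta$, so $\kappa\ge H_M$.

(b) We have $\mathbb E_{\mathbb P}[E\mathbf 1\{P>\alpha\}]\le1-a_-/\alpha=\delta/\alpha$. Moreover, $F_{\rm H}\ge\delta/(\alpha\rho)$ on the right block and $F_{\rm H}\ge1/\alpha$ on the left block. Thus $W=E/F_{\rm H}(P)$ satisfies $\mathbb E_{\mathbb P}W\le\rho+\alpha$.

Jensen's inequality under $\mathbb Q$, applied to $W/(d\mathbb Q/d\mathbb P)$, gives

$$\mathbb E_{\mathbb Q}\log W\le\log\mathbb E_{\mathbb P}W+{\rm KL}(\mathbb Q\|\mathbb P).\qquad∎$$

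### A.4 Proof of Theorem 4.2

We first reduce merging rules to calibrators. We then give a finite-sample criterion for the optimality of $F^0$, and finally verify that criterion.

Define a measure on rank vectors $\mathbf r\in\{1,\dots,N\}^K$ by

$$\nu(D)=\mathbb E\,|\{y:R(y)\in D\}|.$$

The folds are exchangeable, so $\nu$ is invariant under permutations of the coordinates. We have $L(\varphi)=\int(1-\varphi)\,d\nu$, with the convention $0\cdot\infty=0$. The vector $(1,\dots,1)$ has infinite measure, because it is the rank vector of every $y$ far enough from the predictions. Write

$$\ell_r=\nu(r_1=r),\qquad\lambda=\ell_{j+1},\qquad\bar g(\mathbf r)=\frac1K\sum_kg(r_k).$$

**Lemma A.3.** *For every monotone merging rule $\varphi$, there is a decreasing $g\ge0$ with $\sum_{r=1}^Ng(r)\le\alpha N$ and*

$$L(\varphi)\ge\int(1-\bar g)_+\,d\nu.$$

*Proof.* Let $\tilde\varphi$ be the average of $\varphi$ over all permutations of its arguments. Then $L(\tilde\varphi)=L(\varphi)$. A uniformly permuted random vector is exchangeable, so $\mathbb E\tilde\varphi(R)\le\alpha$ for every $R$ with uniform marginals.

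Consider the linear program that maximizes $\sum_{\mathbf r}\sigma(\mathbf r)\tilde\varphi(\mathbf r)$ over measures $\sigma\ge0$, subject to $\sigma(r_k\le t)\le t/N$ for all $k\le K$ and $t\le N$.

Its value is at most $\alpha$. Indeed, we may complete a feasible $\sigma$ to a probability measure by adding mass at $(N,\dots,N)$. This preserves feasibility and does not lower the objective. Each coordinate of $R\sim\sigma$ is then stochastically larger than uniform. On an extended space there are uniform variables $R_k'\le R_k$, and monotonicity gives $\mathbb E\tilde\varphi(R)\le\mathbb E\tilde\varphi(R')\le\alpha$.

By linear programming duality, there are $y_{k,t}\ge0$ with

$$\sum_{k,t}t\,y_{k,t}\le\alpha N,\qquad\tilde\varphi(\mathbf r)\le\sum_{k,t}y_{k,t}\mathbf 1\{r_k\le t\}.$$

Average the second inequality over permutations of $\mathbf r$. This gives $\tilde\varphi\le\bar g$ for $g(r)=\sum_k\sum_{t\ge r}y_{k,t}$. Since also $\tilde\varphi\le1$, the claim follows. ∎

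**Lemma A.4.** *Suppose there is an integer $1\le\tau<j$ with $\sum_{r>\tau}\ell_r<\infty$ such that:*

1. *$\ell_r>\lambda$ for $\tau<r\le j$, and $\ell_r<\lambda$ for $r>j+1$;*
2. *$\sum_{\tau<r\le j}\ell_r\ge j\lambda$;*
3. *$d_t:=\nu\big(r_1\le t,\ \max_kr_k>t\vee\tau\big)<t\lambda$ for $1\le t\le j$.*

*Then $g=\alpha F^0$ is the unique minimizer of $\int(1-\bar g)_+\,d\nu$ over decreasing $g\ge0$ with $\sum_rg(r)\le\alpha N$.*

*Proof.* For real $\xi\in[\tau,j]$, put

$$\zeta(\mathbf r)=\min\big\{1,(\max_kr_k-\xi)_+\big\},\qquad V_t=\int\zeta\,\mathbf 1\{r_1\le t\}\,d\nu.$$

These integrals are finite and continuous in $\xi$, since $\nu(\max_kr_k>\tau)\le K\sum_{r>\tau}\ell_r$.

At $\xi=j$ we have $V_j=d_j<j\lambda$. At $\xi=\tau$, condition 2 gives $V_j\ge j\lambda$. Fix $\xi\in[\tau,j)$ with $V_j=j\lambda$.

If $t<\xi$, then $V_t\le d_t<t\lambda$. If $t\ge\xi$, then $\zeta=1$ on $\{r_1>t\}$, so $V_{t+1}-V_t=\ell_{t+1}$. Starting from $V_j=j\lambda$ and using condition 1 in both directions, we find

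$$V_t\le t\lambda\ \text{ for }1\le t\le N,\quad\text{with equality exactly for }t\in\{j,j+1\}. \tag{8}$$

Let $\Delta_t=g(t)-g(t+1)\ge0$, with $g(N+1)=0$. Then $\sum_tt\Delta_t=\sum_rg(r)\le\alpha N$. By the symmetry of $\nu$ and $\zeta$, and by (8),

$$\int(1-\bar g)_+\,d\nu\ \ge\ \int\zeta\,(1-\bar g)\,d\nu\ =\ V_N-\sum_t\Delta_tV_t\ \ge\ V_N-\lambda\alpha N. \tag{9}$$

For $g=\alpha F^0$, both inequalities are equalities. For the first, $\bar g\le1$, and $\bar g<1$ forces $\max_kr_k\ge j+1$, where $\zeta=1$. For the second, $\Delta$ is supported on $\{j,j+1\}$ and $\sum_rg(r)=\alpha N$.

Conversely, let $g$ be a minimizer. Equality in the second inequality of (9) forces $g$ to equal a constant $\gamma$ on $\{1,\dots,j\}$, to equal $\alpha N-j\gamma$ at $j+1$, and to vanish afterwards.

If $\gamma<1$, the first inequality is strict because of the point $(1,\dots,1)$, where $\zeta=0$. If $\gamma>1$, it is strict because

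$$\int_{\{\max_kr_k\le j\}}\zeta\,d\nu=j\lambda-d_j>0.$$

Hence $\gamma=1$. ∎

We now verify the three conditions under (H1)–(H3).

**Step 0: notation.** Let $\Psi(z)=\mathbb P(S>z)$. By (H2), $h>0$ on $[0,\infty)$, so $\Psi$ has a continuous inverse $Q:(0,1]\to[0,\infty)$. Put

$$q(u)=\frac2{h(Q(u))},\qquad\text{so that}\qquad q'(u)=\frac{2h'(Q(u))}{h(Q(u))^3}<0\quad(0<u<1).$$

Because $q$ strictly decreases, we can fix $u_1\in(0,\alpha)$ with

$$\int_{u_1}^\alpha q(u)\,du>\alpha q(\alpha). \tag{10}$$

Set $\tau=\lceil u_1N\rceil$, $u_0=u_1/3$ and $z_0=Q(u_0/12)$. Fix a compact interval $J\subset(u_1,1)$ with $\alpha$ in its interior.

Let $\mathcal T$ be the data used to fit $\hat\mu_1$. Put $b_k=|\hat\mu_k(X)-\mu(X)|$ and $\bar b=\mathbb E[b_1\mid\mathcal T]$. By (H3), Markov's inequality and Jensen's inequality, for each fixed $\eta>0$,

$$\mathbb E\big[(1+b_k)\mathbf 1\{b_k>\eta\}\big]+\mathbb E\big[(1+\bar b)\mathbf 1\{\bar b>\eta\}\big]=o(n^{-2}). \tag{11}$$

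Given $\mathcal T$, the scores in fold 1 are i.i.d. with survival function $\Psi_1$ and density

$$h_1(z)=\mathbb E\big[f(\hat\mu_1(X)+z\mid X)+f(\hat\mu_1(X)-z\mid X)\,\big|\,\mathcal T\big].$$

By (H1), each of $\Psi_1-\Psi$, $h_1-h$ and $h_1'-h'$ has supremum norm at most $2B\bar b$. Also $\int_0^\infty\Psi_1\le\mathbb ES+\bar b$.

For small $\bar b$, we therefore have $\Psi_1(z_0)\le u_0/6$ and $h_1\ge h(z_0)/2$ on $[0,z_0]$. In that case define $q_1(u)=2/h_1(\Psi_1^{-1}(u))$ on $[\Psi_1(z_0),1]$, and extend it continuously as a constant to the left. This function is bounded and Lipschitz, with deterministic constants.

For $u\in[u_0/2,1]$, we have $|\Psi_1^{-1}(u)-Q(u)|\le2B\bar b/h(z_0)$. So $q_1\to q$ and $q_1'\to q'$ uniformly on that interval as $\bar b\to0$.

We can thus fix $\eta_*,c_*>0$ such that, on $\mathcal G=\{\bar b\le\eta_*\}$, the preceding bounds hold and $q_1'\le-c_*$ on $J$.

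**Step 1: order statistics.** All estimates in this step are uniform over integers $u_0N\le t\le n$.

Let $\Pi_t(u)=\mathbb P({\rm Bin}(n,u)\ge t)$. Markov's inequality gives $\Pi_t(u)\le u/u_0$. For $u\le u_0/6$ we also have

$$\Pi_t(u)\le\binom ntu^t\le(3u/u_0)^t\le(3u/u_0)\,2^{1-t}.$$

Together with (11) and the bound on $\int\Psi_1$, these give

$$\mathbb E\Big[\mathbf 1_{\mathcal G^c}\int_0^\infty\Pi_t(\Psi_1(z))\,dz+\mathbf 1_{\mathcal G}\int_{z_0}^\infty\Pi_t(\Psi_1(z))\,dz\Big]=o(n^{-2}). \tag{12}$$

Let $Z_{k,t}$ be the $t$-th largest score in fold $k$. Since $\mathbb P(Z_{1,t}>z\mid\mathcal T)=\Pi_t(\Psi_1(z))$, estimate (12) gives $\mathbb E(Z_{1,t}-z_0)_+=o(n^{-2})$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the empirical distribution function of $n$ i.i.d. points deviates from the true one by more than $\eta$ in supremum norm with probability at most $2\exp(-2n\eta^2)$. Applied given $\mathcal T$, it shows that $|\Psi(Z_{1,t})-t/n|\le2B\bar b+\eta$ outside an event of that probability.

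By (11) and the uniform continuity of $Q$ on $[u_0/2,1]$, it follows that $\mathbb P(|Z_{1,t}-Q(t/N)|>\eta)=o(n^{-2})$ for every fixed $\eta>0$.

Finally, $|Z_{1,t}-Q(t/N)|\le z_0+(Z_{1,t}-z_0)_+$. Since the folds have the same law, we conclude that

$$\mathbb E\big(|Z_{k,t}-Q(t/N)|-\eta\big)_+=o(n^{-2})\qquad\text{for every fixed }\eta>0. \tag{13}$$

**Step 2: conditions 1 and 2.** Let $r>\tau$ and $\beta_r(u)=\mathbb P({\rm Bin}(n,u)=r-1)\le\Pi_{r-1}(u)$. Substituting $z=|y-\hat\mu_1(X)|$ gives

$$\ell_r=2\,\mathbb E\int_0^\infty\beta_r(\Psi_1(z))\,dz.$$

By (12), we may restrict to $\mathcal G$ and $z\le z_0$ at a cost of $o(n^{-2})$. Now substitute $u=\Psi_1(z)$. Extending the resulting integral over $[0,\Psi_1(z_0)]$ adds an exponentially small term.

The function $N\beta_r$ is the density of $U_{(r)}$, the $r$-th smallest of $N$ independent uniforms. Taking these uniforms independent of the data, we obtain

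$$N\ell_r=\mathbb E\big[\mathbf 1_{\mathcal G}\,q_1(U_{(r)})\big]+o(1/n),\qquad\text{uniformly in }r>\tau. \tag{14}$$

In particular, these $\ell_r$ are finite. Since $\bar b\to0$ in probability and $\mathbb E|U_{(r)}-r/N|=O(n^{-1/2})$,

$$N\ell_r=q(r/N)+o(1),\qquad\text{uniformly in }r>\tau. \tag{15}$$

Hence $N\lambda\to q(\alpha)$. Condition 2 follows for large $n$ from (10), (15) and convergence of Riemann sums.

For condition 1, take a compact neighborhood $J'$ of $\alpha$ in the interior of $J$. If $r/N\in J'$, then $U_{(r)}$ and $U_{(r+1)}$ lie in $J$ except with exponentially small probability. Their expected difference is $1/(N+1)$. Thus (14) gives

$$N(\ell_r-\ell_{r+1})\ge\frac{c_*}{N+1}-o(1/n)>0$$

for large $n$. This proves condition 1 for $r/N\in J'$. Outside $J'$, it follows from (15) and the strict monotonicity of $q$.

**Step 3: condition 3.** We prove the stronger statement

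$$\max_{1\le t\le j}\frac{d_t}{t\lambda}\to0. \tag{16}$$

The set $\{y:R_k(y)>t\}$ is the interval with center $\hat\mu_k(X)$ and radius $Z_{k,t}$. So every $y$ counted in $d_t$ satisfies

$$Z_{1,t}-b_1<|y-\mu(X)|\le\max_k\,(b_k+Z_{k,t\vee\tau}).$$

Let $\tau_0=\lceil\tau/2\rceil\ge u_0N$. For $\tau_0\le t\le j$, it follows that $d_t\le2\,\mathbb E(W_t-\eta_t)_+$, where

$$W_t=2\max_kb_k+\max_k\Big|Z_{k,t\vee\tau}-Q\Big(\frac{t\vee\tau}N\Big)\Big|+\Big|Z_{1,t}-Q\Big(\frac tN\Big)\Big|,$$

$$\eta_t=Q\Big(\frac tN\Big)-Q\Big(\frac{t\vee\tau}N\Big)\ge0.$$

Fix $\eta>0$. Bound the excess of each maximum over $\eta/4$ by the sum of the individual excesses. By (11), (13) and $K\le n$, this gives $\mathbb E(W_t-\eta)_+=o(1/n)$, uniformly in $t$.

Since $\eta$ is arbitrary, $d_t=o(1)$ uniformly for $\tau_0\le t\le j$. On this range $t\lambda$ is bounded away from zero.

For $t<\tau_0$, use $d_t\le d_{\tau_0}$. Here $\eta_{\tau_0}\to Q(u_1/2)-Q(u_1)>0$, so $d_{\tau_0}=o(1/n)=o(\lambda)$. This proves (16).

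Lemmas A.3 and A.4 now give part (i).

**Step 4: the gains.** Let $F\in\mathcal S$. Split $e_r=\alpha F(r/N)-\mathbf 1\{r\le j\}$ as $e=e^-+e^+$, with $e^-$ supported on $r\le j$ and $e^+$ on $r>j$. Let $\chi(\mathbf r)$ be the fraction of coordinates exceeding $j$. By (1),

$$L(F_{\rm AoN})-L(F)=\int_{\{\chi>0\}}\min\{\chi,\ \bar e^-+\bar e^+\}\,d\nu.$$

Since $\bar e^+\le\chi$, the integrand lies between $\bar e^+$ and $\bar e^++\bar e^-$. By symmetry, $\int\bar e^+d\nu=\sum_{r>j}e_r\ell_r$.

We can write $e_r^-=\sum_{t\le j}c_t\mathbf 1\{r\le t\}$ with $c_t\ge0$ and $\sum_ttc_t\le\theta$. By (16),

$$\int_{\{\chi>0\}}\bar e^-\,d\nu\le\sum_{t\le j}c_td_t=o(\theta\lambda).$$

For $F^0$ we have $e^-=0$, so its gain is exactly $\theta\lambda$. Since $N\lambda\to2/h(z_\alpha)$, this proves (ii). In general,

$$\Gamma(F)=\sum_{r>j}\frac{e_r}\theta\,\frac{\ell_r}\lambda+o(1),\qquad\text{uniformly over }F\in\mathcal S. \tag{17}$$

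For $F^\varepsilon$, the sum in (17) equals

$$1-\varepsilon+\frac\varepsilon\rho\sum_{i=1}^M\frac{\ell_{j+i}}{i\lambda}.$$

The ratios $\ell_{j+i}/\lambda$ are at most one. By (15), they tend to one uniformly for $i\le N/\log N$. The last sum is therefore $(1+o(1))\log N$, while $\rho=(2+o(1))\log N$. Hence $\Gamma(F^\varepsilon)=1-\varepsilon/2+o(1)$.

For the sigmoid, $j+1-sN=w(1-\theta)$. The first inequality in (5) gives

$$\sum_{r>j}e_r\le\frac{2\exp(-cw(1-\theta))}{1-\exp(-c)}.$$

By (4), $c\to\infty$. For rational $\alpha$, the nonzero values of $\theta$ form a finite subset of $(0,1)$. The bound is thus $o(\theta)$, and (17) gives $\Gamma(F_{\rm sig})\to0$. ∎

### A.5 Proof of Proposition 4.3

(a) By (1), $\Lambda$ is convex and decreasing in $F$. Apply it to $F_{\rm H}\ge(1-1/\rho)F_{\rm AoN}+G/\rho$.

For the lower bound, suppose $F\in\mathcal S$ has the guarantee with constant $\kappa$. Take $K$ identical p-values based on absolute residuals. For every $G\in\mathcal S$,

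$$\Lambda(F_{\rm AoN})-\Lambda(G)=\sum_{r>j}\alpha G(r/N)\,\big|\{y:P(y)=r/N\}\big|.$$

The lengths in this sum are twice the successive gaps between the ordered scores, starting from $0$. They can be any positive numbers. Let the length at $r=j+i$ dominate the others, and take for $G$ the maximizer in Lemma A.1 at that point. In the limit we obtain (7). Summing over $i$ gives $\kappa\ge H_M$.

(b) Since $F_{\rm H}\ge F_{\rm AoN}$, we have $\mathcal C^{F_{\rm H}}\subseteq\mathcal C^{F_{\rm AoN}}$. The latter set equals $\mathcal C^{F_{\rm sig}}$ by Proposition 2.2(c).

(c) If $P_k(y)=1/N$ for every $k<K$, then

$$\alpha\sum_kF_{\rm H}(P_k(y))\ge(K-1)\Big(1+\frac\theta\rho\Big)\ge K,$$

so $y\notin\mathcal C^{F_{\rm H}}$. For $y\in\mathcal C_K$, inequality (6) shows that $y\in\mathcal C^{F_{\rm sig}}$. It also shows that the integrand in (1) for $F_{\rm sig}$ is at least $(1-\theta)/K$ at $y$. ∎
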